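# A Short Proof of the Nonparametric Bound on Spillover Effects with Unobserved Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatments spill over through a network that the experimenter does not measure, randomization alone does not identify the spillover effect specific to the measured network. Egami (2021) bounds this effect with two sensitivity parameters, using the ratio-maximization argument of Ding and VanderWeele (2016). We give a direct proof that needs no maximization and no auxiliary lemma. It rests on one observation: if a function varies by at most a factor $M$, then so do its weighted sums under non-negative weights of a fixed total. Under the original assumptions, the same few lines give a narrower interval, whose constant is the sharp two-sided factor of Chen, Harhay and Li (2026). We illustrate the result with a Bernoulli experiment in which either endpoint can be attained.

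## 1 Introduction

Participants in an experiment are usually connected in several ways, and only some of these connections are recorded. Treating more of a person's online friends also treats more of her offline friends whenever the two groups overlap. A comparison across levels of online exposure therefore mixes the effects of two networks. Egami (2021) separates them by defining the *average network-specific spillover effect* (ANSE). His most general sensitivity result, Theorem 4 of that paper, bounds the ANSE for non-negative outcomes, with no outcome model and with any number of unobserved networks. It also has by far the longest proof in the paper.

In this article, we prove that theorem in a few lines. The task is to compare two averages, $P$ and $Q$, of the same potential outcomes under two distributions, $p$ and $q$, of the unobserved exposure. The distributions differ by at most a factor $R$, and the outcomes vary by at most a factor $M$. Rather than maximize $P/Q$, we average with the weights $Rp-q$ and $Rq-p$. Both are non-negative and both have total $R-1$, so
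$$RP-Q\le M(RQ-P).$$
This linear inequality and its mirror image give the theorem.

Section 2 fixes notation, and Section 3 identifies the bias with $P-Q$. Section 4 states the bound and compares its proof with earlier ones. Section 5 shows that the constant we obtain cannot be lowered. The Appendix contains all proofs and relies on no outside result.

Our argument draws on two lines of work. The first concerns unmeasured confounding. The factor $RM/(R+M-1)$ in Egami's theorem is due to Ding and VanderWeele (2016). Ding (2023, Theorem 17.1) gives a textbook proof for a binary confounder, Sjölander (2020) studies sharpness, and Clark (2026) applies the factor to contagion. Closest to us, Chen, Harhay and Li (2026, Proposition 1) show, in work on principal stratification, that the sharp factor is $(RM+1)/(R+M)$ when the likelihood ratio is bounded in both directions. They note that the same expression occurs in Rosenbaum and Silber (2009). We claim neither constant as new.

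The second line of work is differential privacy. After normalization, $Rp-q$ and $Rq-p$ are the two distributions used to represent a private mechanism as a post-processing of randomized response (Kairouz, Oh and Viswanath 2015; Murtagh and Vadhan 2018). Our contribution is to observe that these weights replace the entire optimization behind the sensitivity bound.

## 2 Network-Specific Spillover Effects

The framework and assumptions in this section are those of Egami (2021).

### 2.1 The Setup

There are $N$ units, and the treatment vector $(T_1,\dots,T_N)\in\{0,1\}^N$ is drawn from a known design. This is the only source of randomness. The units are linked by an observed network $\mathcal G$ and an unobserved network $\mathcal U$. Let $G_i$ and $U_i$ be the treated shares of unit $i$'s neighbors in the two networks. If several networks are unobserved, $U_i$ is the vector of their treated shares, and nothing below changes.

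**Assumption 1 (Stratified Interference).** There are fixed potential outcomes $Y_i(d,g,u)$ such that the observed outcome is $Y_i=Y_i(T_i,G_i,U_i)$.

Fix a treatment level $d$ and two exposure levels $g^H$ and $g^L$.

**Assumption 2 (Common Support).** For each $i$, the events $\{T_i=d,G_i=g^H\}$ and $\{T_i=d,G_i=g^L\}$ have positive probability, and the distributions
$$p_i(u)=\Pr(U_i=u\mid T_i=d,G_i=g^H),\qquad q_i(u)=\Pr(U_i=u\mid T_i=d,G_i=g^L)$$
have the same support $\Delta_i$.

Each unit has a *neighbors' profile* $S_i$, a label such that units with equal labels have the same distribution of $(T_i,G_i,U_i)$. We write $p_s$, $q_s$ and $\Delta_s$ for the values shared by the units with profile $s$. Sums, maxima and minima over $u$ run over the relevant support, which is finite.

### 2.2 Estimand and Estimator

**Definition 1 (Average Network-Specific Spillover Effect).**
$$\tau=\frac1N\sum_{i=1}^N\sum_u\{Y_i(d,g^H,u)-Y_i(d,g^L,u)\}\,q_i(u).$$

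The ANSE thus moves the exposure in $\mathcal G$ from $g^L$ to $g^H$ while the exposure in $\mathcal U$ keeps the distribution $q_i$. An analyst who sees only $\mathcal G$ can compute the inverse probability weighted means
$$\widehat m(d,g)=\frac1N\sum_{i=1}^N\frac{\mathbf 1\{T_i=d,G_i=g\}\,Y_i}{\Pr(T_i=d,G_i=g)},\qquad g\in\{g^H,g^L\},$$
and their difference $\widehat\tau=\widehat m(d,g^H)-\widehat m(d,g^L)$.

## 3 Exact Bias

Three numbers describe the problem. With $r_s(u)=\frac1N\sum_{i:S_i=s}Y_i(d,g^H,u)$, put
$$P=\sum_{s,u}p_s(u)\,r_s(u),\qquad Q=\sum_{s,u}q_s(u)\,r_s(u),\qquad L=\frac1N\sum_{i,u}q_i(u)\,Y_i(d,g^L,u).$$

**Theorem 1 (Bias of the Weighting Estimator).** Under Assumptions 1 and 2,
$$\mathbb E[\widehat m(d,g^H)]=P,\qquad \mathbb E[\widehat m(d,g^L)]=L,\qquad \tau=Q-L.\tag{1}$$
Consequently, for any reference values $u_i'\in\Delta_i$,
$$\mathbb E[\widehat\tau]-\tau=P-Q=\frac1N\sum_{i,u}\{Y_i(d,g^H,u)-Y_i(d,g^H,u_i')\}\{p_i(u)-q_i(u)\}.\tag{2}$$

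Formula (2) is Theorem 2 of Egami (2021), and Appendix A.1 repeats the standard calculation for completeness. What we need from it is (1): both $P$ and $L$ have unbiased estimators, so bounding the ANSE amounts to bounding $Q$ in terms of $P$.

## 4 Nonparametric Sensitivity Analysis

### 4.1 Sensitivity Parameters

We write $R$ and $M$ for Egami's parameters $\mathrm{RR}_{GU}$ and $\mathrm{MR}_{UY}$:
$$R=\max_{s,u}\ \max\left\{\frac{p_s(u)}{q_s(u)},\frac{q_s(u)}{p_s(u)}\right\},\qquad M=\max_{s,\ g\in\{g^H,g^L\}}\ \frac{\max_u\sum_{i:S_i=s}Y_i(d,g,u)}{\min_u\sum_{i:S_i=s}Y_i(d,g,u)}.$$
The first measures how far the observed exposure shifts the unobserved one. It covers both orderings of $g^H$ and $g^L$, as it does in Egami's proof. The second measures how far the unobserved exposure moves the outcomes. For non-negative outcomes, both are at least one.

Define
$$B=\frac{RM}{R+M-1}=1+\frac{(R-1)(M-1)}{R+M-1},\qquad C=\frac{RM+1}{R+M}=1+\frac{(R-1)(M-1)}{R+M}.$$
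The right-hand forms show that $1\le C\le B$. To allow vanishing denominators in $M$, we read $0/0$ as $1$ and $x/0$ as $\infty$ for $x>0$. When $M=\infty$, both $B$ and $C$ take their limiting value $R$.

### 4.2 The Bound

**Theorem 2 (Bounds on the ANSE).** Suppose that Assumptions 1 and 2 hold and that the potential outcomes are non-negative. Then
$$\mathbb E\left[\frac{\widehat m(d,g^H)}{C}-\widehat m(d,g^L)\right]\ \le\ \tau\ \le\ \mathbb E\Big[C\,\widehat m(d,g^H)-\widehat m(d,g^L)\Big].\tag{3}$$
In particular,
$$\mathbb E\left[\frac{\widehat m(d,g^H)}{B}-B\,\widehat m(d,g^L)\right]\ \le\ \tau\ \le\ \mathbb E\left[B\,\widehat m(d,g^H)-\frac{\widehat m(d,g^L)}{B}\right].\tag{4}$$

Appendix A.2 contains the proof. Inequality (4) is Theorem 4 of Egami (2021), with the same hypotheses and parameters. Inequality (3) improves it in two ways. It replaces $B$ by $C$, and it leaves the mean at $g^L$ uncorrected, because that mean has no bias. The width of the interval falls from $(B-1/B)(P+L)$ to $(C-1/C)P$.

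### 4.3 Comparison with Earlier Proofs

Egami's proof, which follows Ding and VanderWeele (2016), proceeds as follows within each profile.

1. It rescales the outcomes to $[0,1]$ and introduces the ratio $\Gamma$ of the two rescaled means.
2. It writes the quotient of an observed and a causal mean ratio as a linear fractional function of one rescaled mean.
3. It maximizes this function by a cited monotonicity lemma, treating $\Gamma>1$ and $\Gamma\le1$ separately.
4. It passes from $\Gamma$ and the local outcome ratio to $R$ and $M$ by a second cited monotonicity lemma.
5. It converts the resulting ratio inequalities back to differences.

The proof for a binary confounder in Ding (2023) also maximizes a ratio through a monotonicity argument. Chen, Harhay and Li (2026) prove their inequality in a supplement that we have not seen, so this comparison does not cover their proof.

Appendix A.2 uses none of the five steps. It bounds two sums term by term and rearranges a linear inequality. Since it never divides by a mean or by the range of the outcomes, it handles all profiles and both endpoints together, and constant outcomes need no separate treatment. Using only one of the two weights gives the one-sided inequality of Ding and VanderWeele in a single line, as we remark after the proof.

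## 5 Illustration: A Bernoulli Experiment

The short argument loses nothing in the constant, even under the most common design.

**Design.** Take integers $k>\ell\ge1$ and put $n=k+\ell$. Let $\mathcal G$ be the complete bipartite graph with $n$ units on each side, and let $\mathcal U$ be a perfect matching contained in $\mathcal G$. Each person then has $n$ online friends and meets one of them offline. Treat the units independently with probability $1/2$, and compare $g^H=k/n$ with $g^L=\ell/n$.

All units share one profile. Given $T_i$, the treatments of the $n$ neighbors of $i$ are exchangeable, so $\Pr(U_i=1\mid T_i=d,G_i=g)=g$. Hence $R=k/\ell$ and
$$\big(p(0),p(1)\big)=\frac{(1,R)}{R+1},\qquad \big(q(0),q(1)\big)=\frac{(R,1)}{R+1}.$$
This is the randomized response pair, which also appears in Example 1 of Chen, Harhay and Li (2026).

**Results.** For any finite $M\ge1$, the outcomes $Y_i(d,g,u)=1+(M-1)u$ have sensitivity parameter $M$, and
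$$P=\frac{RM+1}{R+1},\qquad Q=L=\frac{R+M}{R+1}.$$
Thus $Q=P/C$, and the lower bound in (3) is an equality. Replacing $u$ by $1-u$ in the outcomes exchanges $P$ and $Q$, so the upper bound becomes an equality. For every rational $R>1$ and finite $M\ge1$, therefore, neither side of (3) holds in general with a smaller constant.

For example, take $k=3$, $\ell=2$ and $Y_i(d,g,u)=1+u/2$, so that $R=M=1.5$. The ANSE is $0$, whereas $\mathbb E[\widehat\tau]=0.1$. To three decimals, interval (4) is $[-0.194,\,0.396]$ and interval (3) is $[0,\,0.208]$.

## 6 Concluding Remarks

The nonparametric bound on the ANSE follows from comparing two weighted sums with equal total weight. The comparison also shows that an analyst who has already chosen values of $\mathrm{RR}_{GU}$ and $\mathrm{MR}_{UY}$ may report the narrower interval (3) with no further assumption.

Two limitations remain. First, like the original theorem, (3) concerns expectations over the design, so sampling uncertainty must be assessed separately. Second, Section 5 establishes optimality across experiments. For a particular network, or for outcomes with a known upper limit, tighter bounds may be available.

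## Appendix A: Proofs

### A.1 Proof of Theorem 1

For $g\in\{g^H,g^L\}$, the $i$th summand of $\widehat m(d,g)$ has expectation
$$\mathbb E[Y_i\mid T_i=d,G_i=g]=\sum_uY_i(d,g,u)\Pr(U_i=u\mid T_i=d,G_i=g).$$
Averaging over $i$ gives $L$ when $g=g^L$. When $g=g^H$, it gives $P$ once the units are grouped by profile. The same grouping turns Definition 1 into $\tau=Q-L$. This proves (1). Formula (2) follows because $\sum_u\{p_i(u)-q_i(u)\}=0$ for every $i$. $\square$

### A.2 Proof of Theorem 2

For each profile $s$, the weights $Rp_s(u)-q_s(u)$ and $Rq_s(u)-p_s(u)$ are non-negative by the definition of $R$, and each family sums over $u$ to $R-1$. Applying them to the outcomes gives
$$RP-Q=\sum_{s,u}\{Rp_s(u)-q_s(u)\}\,r_s(u),\qquad RQ-P=\sum_{s,u}\{Rq_s(u)-p_s(u)\}\,r_s(u).\tag{5}$$

Let $a_s=\min_ur_s(u)$ and $a=\sum_sa_s$. For finite $M$, the definition of $M$ gives $a_s\le r_s(u)\le Ma_s$. Both quantities in (5) therefore lie between $(R-1)a$ and $M(R-1)a$, so each is at most $M$ times the other:
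$$RP-Q\le M(RQ-P),\qquad RQ-P\le M(RP-Q).$$
Collecting terms, we get $(R+M)P\le(RM+1)Q$ and $(R+M)Q\le(RM+1)P$, that is,
$$P/C\ \le\ Q\ \le\ CP.\tag{6}$$
(If $M=\infty$, then $C=R$, and (6) says only that the sums in (5) are non-negative, which holds because $r_s\ge0$.)

Subtracting $L$ from (6) and using (1) gives (3). Since $1\le C\le B$ and $P,L\ge0$,
$$P/B-BL\ \le\ P/C-L\ \le\ \tau\ \le\ CP-L\ \le\ BP-L/B,$$
which is (4). $\square$

**Remark (The one-sided inequality).** Let $M$ be finite, and suppose only that $p_s\le Rq_s$ for all $s$. The second family of weights in (5) is still non-negative, and $P\le Ma$. Hence
$$RQ-P\ \ge\ (R-1)a\ \ge\ (R-1)P/M.$$
This rearranges to $P\le BQ$, the inequality of Ding and VanderWeele (2016).
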